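\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bU}{\mathbf U}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Fr}{\mathsf F}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
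\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Fundamental Limits of Distributed Robust Mean Estimation\\ via a Higher-Order Conditional Data Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a mean from corrupted samples is the basic problem of robust statistics. For a $d$-dimensional Gaussian with identity covariance and an $\eps$ fraction of corrupted samples, the optimal error is $\Theta(\eps)$. Efficient algorithms attain $O(\eps\sqrt{\log(1/\eps)})$ and are conjectured to do no better. We prove that the same threshold governs communication, with no computational assumption. In our model the features are split among $K$ agents, who interact for any number of rounds. For fixed $K$, $\eps$ and $\beta>0$ and large $d$, the minimax error is
$\Theta_\beta\big(\eps\sqrt{\min\{K,\log(1/\eps)\}}\big)$
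at every budget from $d^{1+\beta}$ to $d^{2-\beta}$ bits, and it falls to $\Theta(\eps)$ at $d^{2+\beta}$ bits. Thus a distributed filter with nearly linear communication is optimal until the agents can almost afford to pool their data. The lower bound allows unbounded local computation and $\exp(d^{\Omega(\beta)})$ samples. Its main tool is an interactive, multi-agent counterpart of the conditional strong data processing inequality of Rahmani, Yassaee and Aref. We show that when the dependence among agents is weak and of high order, interaction cannot overcome the contraction caused by a hidden direction.
\end{abstract}
\tableofcontents

\section{Introduction}

Mean estimation in the presence of corrupted samples goes back to Huber and Tukey \cite{Huber,Tukey} and underlies much of modern robust learning \cite{DK}. In a distributed system, the data may be divided by samples (a horizontal split) or by features (a vertical split). The second case poses a particular difficulty for robust estimation: a record can look ordinary to every agent and still be an outlier.

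We study the feature-split case. Each of $K$ agents holds $d/K$ coordinates of $m$ samples from $\cN(\mu,\bI_d)$, after an adversary has replaced an $\eps$ fraction of the samples. Working alone, each agent can estimate its block of $\mu$ to within $O(\eps)$, for a total error of $O(\eps\sqrt K)$. By pooling $O(d/\eps^2)$ samples, the agents reach error $O(\eps)$ with $\widetilde O(d^2/\eps^2)$ bits. Rahmani, Yassaee and Aref \cite{RYA} showed that this many bits is the price of an entire covariance matrix. Since the mean has only $d$ parameters, two questions arise.
\begin{enumerate}
\item How accurate can a protocol be if it costs much less than pooling the data?
\item Which protocols attain that accuracy, and do they need interaction?
\end{enumerate}

We answer both. Interaction lowers the error to $O(\eps\sqrt{\log(1/\eps)})$ at a cost nearly linear in $d$. Further communication then gains only a constant factor until the budget is nearly quadratic. The error stalls at exactly the level conjectured to be the limit of polynomial-time estimation, although our agents may compute anything they like.

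The analysis starts from the conditional strong data processing inequality (C-SDPI) of \cite{RYA}. It implies that an encoder of $n$-dimensional Gaussian data, who does not know which direction matters, spends only a $1/n$ fraction of its bits on that direction. Under interaction the encoder can learn the direction gradually and aim its later messages, as power iteration does. We prove that this feedback fails when the dependence is weak and small sets of agents have independent data.

\subsection{Prior Works}

\subsubsection{Prior Works on Distributed and Robust Estimation}

Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} determined the communication cost of estimating a scalar correlation between two agents. Sahasranand and Tyagi \cite{ST} studied correlation testing for vectors. Rahmani, Yassaee and Aref \cite{RYA} treated full covariance matrices, and Tan and Han \cite{TH} sparse ones. These works concern uncorrupted data and pairwise dependence.

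For centralized data, the Tukey median attains error $O(\eps)$ from $O(d/\eps^2)$ samples \cite{CGR,DK}. Efficient high-dimensional estimators were found in \cite{DKKLMS,LRV}, and those of \cite{DKKLMS} have error $O(\eps\sqrt{\log(1/\eps)})$. Diakonikolas, Kane and Stewart \cite{DKS} showed that efficient statistical query algorithms cannot improve this rate. Theirs is the closest result to ours, and we borrow their plan of hiding a moment-matching distribution along a random direction. Both their bound and ours use an adversary who removes samples as well as adding them. Purely additive contamination admits efficient estimators with error $O(\eps)$ \cite{DKKLMS2}.

Statistical query bounds have unconditional analogues when the \emph{samples} are split or streamed \cite{SVW,DH}. Those results do not apply here, because each of our agents sees every sample and can search exhaustively for non-Gaussian structure in its own block. To our knowledge, no lower bound superlinear in $d$ was known for the communication cost of robust mean estimation from split features.

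\subsubsection{Prior Works on Data Processing Inequalities}

Strong data processing inequalities originate in \cite{AG}. Their interactive versions include the symmetric inequality for two agents \cite{LCV,HLPS} and the distributed inequality for conditionally independent agents \cite{BGMNW}. The C-SDPI of \cite{RYA} averages the contraction over a hidden state and requires the message to be independent of that state.

Our proof couples the conditioned data with a Gaussian matrix through F\"ollmer's drift \cite{Follmer}. Lehec \cite{Lehec} used this drift to prove transport and Brascamp--Lieb inequalities. Maintaining a structural invariant from one message to the next is familiar from streaming lower bounds such as \cite{KK}. The invariant and its analysis here are new.

\subsection{Main Contributions}

\begin{itemize}
\item We prove a conditional data processing inequality for any number of agents and rounds (Theorem~\ref{thm:dpi}). Suppose the dependence is weak and any $r$ agents have independent data. Then the $1/n$ contraction persists up to about $n^{2-2/r}$ bits.
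\item We construct corrupted Gaussians for which any $r$ agents together see exactly standard Gaussian data (Lemma~\ref{lem:construct}).
\item We deduce that every protocol with at most $d^{2-\beta}$ bits has error $\Omega\big(\beta^2\eps\sqrt{K\wedge\log(1/\eps)}\big)$ (Theorem~\ref{thm:lower}).
\item We match this error with $\widetilde O(Kd/\eps^2)$ bits by distributing a known filtering method (Theorem~\ref{thm:upper}).
\item We show that non-interactive schemes with $o(d^2/K^2)$ bits have error $\Omega(\eps\sqrt{K/\log 2K})$, which is almost the error without communication (Theorem~\ref{thm:ni}).
\end{itemize}

\subsection{Paper Structure}

Section~\ref{sec:pre} collects standard tools, and Section~\ref{sec:dpi} proves the data processing inequality. Section~\ref{sec:app} defines the estimation problem and states the bounds. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:scheme} gives the schemes, with the analysis of the filter in Appendix~\ref{app:filter}. Section~\ref{sec:ni} treats non-interactive schemes, and Section~\ref{sec:end} concludes.

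\subsection{Notations}

Bold capitals denote matrices. Row $i$ of $\bX$ is $\bX^{(i)}$, and $\bX_I$ consists of the rows indexed by $I$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. We write $\gamma_K$ for the standard Gaussian measure on $\R^K$. Norms $\|f\|_p$ and conditional expectations $\E[f\mid x_T]$ of functions on $\R^K$ refer to $\gamma_K$. Logarithms are natural, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants.

\section{Preliminaries}\label{sec:pre}

\subsection{Protocols and Rectangles}

A deterministic $B$-bit protocol writes a transcript $\Pi$ on a shared board, one bit at a time. The first $t$ bits, denoted $\Pi_t$, determine who speaks next. The speaker's bit is a measurable function of its own input and $\Pi_t$. A randomized protocol also has a shared random seed, independent of the inputs. A protocol is \emph{non-interactive} if each agent writes one message of fixed length without reading the board.

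For $\pi\in\{0,1\}^t$, let $A_k^\pi$ be the set of inputs of agent $k$ consistent with the bits it wrote in $\pi$. Then
\begin{equation}\label{eq:rect}
\{\Pi_t=\pi\}=A_1^\pi\times\dots\times A_K^\pi ,
\end{equation}
and each new bit changes only the speaker's set.

\subsection{Concentration Inequalities}

If $\bG$ is an $s\times n$ matrix of independent standard Gaussians, then \cite{DS}
\begin{equation}\label{eq:gauss}
\Pr[\|\bG\|_\op>\sqrt s+\sqrt n+u]\le e^{-u^2/2}.
\end{equation}
If $V$ is uniform on $\mathbb S^{n-1}$ with $n\ge4$, and $F$ is $L$-Lipschitz, then \cite{Ledoux}
\begin{equation}\label{eq:levy}
\Pr[F(V)\ge\E F(V)+u]\le e^{-nu^2/(4L^2)}.
\end{equation}
For $\rho>0$, the inequality $\|y-\rho V\|\le\rho/2$ forces $\langle V,y/\|y\|\rangle\ge\sqrt3/2$. Hence, for each fixed $y$,
\begin{equation}\label{eq:cap}
\Pr[\|y-\rho V\|\le\rho/2]\le e^{-3n/16}.
\end{equation}

\subsection{F\"ollmer's Coupling}

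Let $\omega$ be a standard Brownian motion in $\R^n$ on $[0,m]$. The matrix $\bX$ with rows $\bX^{(i)}=\omega(i)-\omega(i-1)$ is standard Gaussian.

\begin{lem}\label{lem:follmer}
Let $A\subseteq\R^{m\times n}$ have Gaussian measure $a>0$. Under the law of $\omega$ conditioned on $\bX\in A$, there is a decomposition $\bX=\bG+\bY$ such that:
\begin{enumerate}
\item $\bG^{(i)}$ and $\bY^{(i)}$ are functions of $\omega|_{[0,i]}$;
\item $\bG^{(i)}$ is standard Gaussian and independent of $\omega|_{[0,i-1]}$;
\item $\E\exp(\|\bY\|_\Fr^2/8)\le a^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the following form of Girsanov's theorem \cite{Follmer,Lehec}. If a law has bounded density $f$ with respect to Wiener measure, there is an adapted drift $b$ such that, under that law, $W=\omega-\int_0^\cdot b$ is a Brownian motion in the filtration of $\omega$, and almost surely
\[
\log f=\int_0^m\langle b,dW\rangle+\frac12\int_0^m\|b\|^2 .
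\]
Take $f=\mathbf 1\{\bX\in A\}/a$. Set $\bG^{(i)}=W(i)-W(i-1)$ and $\bY^{(i)}=\int_{i-1}^i b$. The first two claims follow. A positive local martingale is a supermartingale, so
\[
1\ge\E\exp\Big(-\frac12\int\langle b,dW\rangle-\frac18\int\|b\|^2\Big)=a^{1/2}\,\E\exp\Big(\frac18\int\|b\|^2\Big).
\]
Finally, $\|\bY\|_\Fr^2\le\int\|b\|^2$ by Cauchy--Schwarz on each unit interval.
\end{proof}

\subsection{Functions with Vanishing Marginals}

\begin{dfn}
A function $g\in L^1(\gamma_K)$ is \emph{$r$-flat} if $\E[g\mid x_T]=0$ for every $T\subseteq[K]$ with $|T|\le r$.
\end{dfn}

If $g\ge-1$ is $r$-flat, then any $r$ coordinates of the distribution $(1+g)\gamma_K$ are independent standard Gaussians. The Hoeffding decomposition of a function is $f=\sum_Tf_T$, where $f_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\E[f\mid x_{T'}]$. The map $\mathsf Pf=\sum_{|T|>r}f_T$ is a projection onto the $r$-flat functions. Since $\sum_T2^{|T|}=3^K$,
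\begin{equation}\label{eq:proj}
\|\mathsf Pf\|_p\le3^K\|f\|_p\qquad(p=1,\infty).
\end{equation}

\section{Higher-Order Conditional Data Processing Inequality}\label{sec:dpi}

\begin{dfn}[Hidden-direction model]\label{def:model}
Let $\nu$ be a distribution on $\R^K$ with standard Gaussian marginals. The state $V=(V_1,\dots,V_K)$ consists of independent uniform vectors in $\mathbb S^{n-1}$. Agent $k$ holds the matrix $\bX_k\in\R^{m\times n}$ with rows
\[
\bX_k^{(i)}=x_{ki}V_k+(\bI_n-V_kV_k^\top)N_{ki}.
\]
The vectors $(x_{1i},\dots,x_{Ki})\sim\nu$, the vectors $N_{ki}\sim\cN(0,\bI_n)$ and the state are all independent.
\end{dfn}

Each $\bX_k$ is standard Gaussian and independent of $V$. Let $M_k$ be a message computed from $\bX_k$ alone. The Gaussian C-SDPI and its tensorization \cite[Section 3]{RYA} give
\begin{equation}\label{eq:csdpi}
I(M_k;\bX_kV_k\mid V_k)\le\big\|\E[V_kV_k^\top]\big\|_\op\,I(M_k;\bX_k)=\frac1n\,I(M_k;\bX_k).
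\end{equation}
So $B$ non-interactive bits teach any agent at most about $B/n$ nats about the state. The next theorem reaches the same conclusion, in likelihood-ratio form, for interactive protocols.

\begin{thm}\label{thm:dpi}
Let $r\ge3$, and let $g$ be $r$-flat with $\|g\|_\infty\le6^{-K}/2400$. Put
\begin{equation}\label{eq:h}
h(x)=1+\E\, g\big((x+N)/\sqrt2\big),\qquad N\sim\gamma_K .
\end{equation}
Let $\Pp$ be the hidden-direction model with $\nu=h\gamma_K$, and let $\Q$ be the model with $\nu=\gamma_K$. Suppose that
\begin{equation}\label{eq:J}
1\vee\frac Bn\ \le\ J\ \le\ \Big(\frac{n}{800\log 3m}\Big)^{1-2/r}.
\end{equation}
Then for every deterministic $B$-bit protocol, every agent $k$ and every event $\cA$ determined by $(V,\bX_k,\Pi)$,
\[
\Pp[\cA]\le e^{J/2}\,\Q[\cA]+5KB\,e^{-J/2}.
\]
\end{thm}

Under $\Q$ the data are independent of the state. The theorem therefore limits what an agent can learn from its own data and the whole transcript.

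The proof assigns a potential to each agent. While the other agents have small potential, agent $k$ has a small likelihood ratio (Lemma~\ref{lem:tensor}). Under $\Q$, a large potential is exponentially unlikely (Lemma~\ref{lem:tail}). Together these facts prevent any agent from being the first to acquire a large potential. Throughout this section the hypotheses of Theorem~\ref{thm:dpi} hold, and
\[
\theta=\frac1{1200K},\qquad \xi(y)=|y|^r\wedge1 .
\]

\subsection{A Single-Sample Inequality}

\begin{lem}\label{lem:single}
Fix $k\in[K]$ and $x_k\in\R$. Let $(x_j,w_j)$, $j\ne k$, be independent pairs of random variables with $w_j\sim\cN(0,1)$. Put $\Xi=\sum_{j\ne k}\xi(x_j-w_j)$. Then $\E[h(x)e^{-\theta\Xi}]\le1$.
\end{lem}

\begin{proof}
Let $\sigma_j$ be the law of $(x_j+N_j)/\sqrt2$, where the $N_j$ are independent standard Gaussians. Then $\E h(x)-1=\int g\,d(\sigma_1\otimes\dots\otimes\sigma_K)$.

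For $j\ne k$, put $\tau_j=\E[|x_j-w_j|\wedge1]$. The variable $(w_j+N_j)/\sqrt2$ has law $\gamma_1$, and $\TV(\cN(a,1),\cN(a',1))\le|a-a'|\wedge1$. Hence the signed measure $\sigma_j-\gamma_1$ has total absolute mass at most $2\tau_j$. By Jensen's inequality, $\tau_j^r\le\E\xi(x_j-w_j)$.

Write $\sigma_j=\gamma_1+(\sigma_j-\gamma_1)$ for each $j\ne k$ and expand the product. Consider the term that takes the difference exactly on $T\subseteq[K]\setminus\{k\}$. Integrating out its Gaussian coordinates leaves $\E[g\mid x_{T\cup\{k\}}]$. This vanishes almost everywhere if $|T|<r$, and all the $\sigma_j$ have densities. Therefore
\[
\E h(x)-1\le\|g\|_\infty\sum_{|T|\ge r}2^{|T|}\prod_{j\in T}\tau_j
\le3^K\|g\|_\infty\,\E\Xi\le\frac\theta4\,\E\Xi .
\]
The last step uses $2^K\ge2K$. Since $0\le\theta\Xi\le1$, we have $e^{-\theta\Xi}\le1-\theta\Xi/2$. Together with $h\ge1/2$, this gives $\E[he^{-\theta\Xi}]\le\E h-\theta\,\E\Xi/4\le1$.
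\end{proof}

\subsection{Tensorization Along a Protocol}

Enlarge the probability space as follows. Under $\Q$, let $\bX_k$ be the increment matrix of a Brownian motion $\omega_k$, with $\omega_1,\dots,\omega_K,V$ independent. Define $\Pp$ on this space by
\[
\frac{d\Pp}{d\Q}=\prod_{i=1}^m h(x_{1i},\dots,x_{Ki}),\qquad x_{ki}=\langle\bX_k^{(i)},V_k\rangle .
\]
This gives $(V,\bX_1,\dots,\bX_K)$ the law in Definition~\ref{def:model}.

Fix one decomposition from Lemma~\ref{lem:follmer} for each distinct set $A_k^\pi$ of positive measure. On the event $\Pi_t=\pi$, let $\bX_k=\bG_{k,t}+\bY_{k,t}$ be the decomposition for $A_k^\pi$. The \emph{potential} of agent $k$ at time $t$ is
\[
\Phi_{k,t}=\sum_{i=1}^m\xi\big(\langle\bY_{k,t}^{(i)},V_k\rangle\big).
\]
It is a function of $(V_k,\omega_k,\Pi_t)$, defined almost surely under both laws. It changes only when agent $k$ speaks. Lemma~\ref{lem:follmer} with $a=1$ shows that $\Phi_{k,0}=0$.

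\begin{lem}\label{lem:tensor}
For all $k$ and $t$, and every event $\cA$ determined by $(V,\omega_k,\Pi_t)$,
\[
\Pp\big[\cA\text{ and }\Phi_{j,t}\le600J\text{ for all }j\ne k\big]\le e^{J/2}\,\Q[\cA].
\]
\end{lem}

\begin{proof}
Work under $\Q$ and condition on $V$, $\omega_k$ and $\Pi_t=\pi$. By \eqref{eq:rect}, the paths $\omega_j$, $j\ne k$, are then independent, and $\omega_j$ is a Brownian motion conditioned on $\bX_j\in A_j^\pi$.

Put $w_{ji}=\langle\bG_{j,t}^{(i)},V_j\rangle$. Given these paths up to time $i-1$, the pairs $(x_{ji},w_{ji})$ are independent over $j\neq k$, and each $w_{ji}$ is standard Gaussian. Apply Lemma~\ref{lem:single} to rows $m,m-1,\dots,1$ in turn. This yields
\[
\E_\Q\Big[\frac{d\Pp}{d\Q}\exp\Big(-\theta\sum_{j\ne k}\Phi_{j,t}\Big)\ \Big|\ V,\omega_k,\Pi_t\Big]\le1 .
\]
Multiply by the indicator of $\cA$, take expectations, and use $600JK\theta=J/2$.
\end{proof}

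\subsection{The Potential Under Independence}

\begin{lem}\label{lem:tail}
For all $k$ and all $t\le B$, we have $\Q[\Phi_{k,t}>600J]\le5e^{-J}$.
\end{lem}

\begin{proof}
Write $\bX=\bG+\bY$ for the decomposition of agent $k$ at time $t$. Let $s=\lfloor n/\log3m\rfloor$. Condition \eqref{eq:J} implies $J\le n/800$ and $s\ge n/(2\log3m)$, and hence
\begin{equation}\label{eq:Js}
J\,(400J/s)^{r/2-1}\le1 .
\end{equation}

\emph{Total energy.} By \eqref{eq:rect}, the Gaussian measure of $A_k^\pi$ is at least $\Q[\Pi_t=\pi]$. Lemma~\ref{lem:follmer} and Cauchy--Schwarz give
\[
\E_\Q\exp(\|\bY\|_\Fr^2/8)\le\sum_\pi\Q[\Pi_t=\pi]^{1/2}\le2^{B/2}.
\]
Since $B\le nJ$, we have $\|\bY\|_\Fr^2\le16nJ$ except with probability $e^{-J}$.

\emph{Small sets of rows.} Under $\Q$, each of $\bX$ and $\bG$ is a standard Gaussian matrix. There are at most $m^s\le e^n$ sets of $s\wedge m$ rows. Apply \eqref{eq:gauss} with $u=2\sqrt n$ to both matrices on each such set. Except with probability $2e^{-n}$,
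\[
\|\bY_I\|_\op\le\|\bX_I\|_\op+\|\bG_I\|_\op\le8\sqrt n\qquad\text{whenever }|I|\le s .
\]

\emph{Averaging over the state.} Fix $\bY$ satisfying both bounds. The direction $V_k$ is independent of $\bY$ under $\Q$. Define
\[
F_1(v)=\max_{|I|\le s}\|\bY_Iv\|,\qquad F_2(v)=\|\bY v\| .
\]
Both have mean at most $\|\bY\|_\Fr/\sqrt n\le4\sqrt J$. Their Lipschitz constants are at most $8\sqrt n$ and $4\sqrt{nJ}$. By \eqref{eq:levy}, except with probability $2e^{-J}$,
\[
F_1(V_k)\le20\sqrt J,\qquad F_2(V_k)\le4\sqrt J+8J\le12J .
\]
Since $\xi(y)\le y^2$, the $s$ entries of $\bY V_k$ of largest magnitude contribute at most $F_1^2$ to the potential. Every other entry has square at most $F_1^2/s$. By \eqref{eq:Js},
\[
\Phi_{k,t}\le F_1^2+F_2^2\,(F_1^2/s)^{r/2-1}\le400J+144J^2(400J/s)^{r/2-1}\le544J .
\]
The failure probabilities sum to at most $5e^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpi}]
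All potentials start at zero, and at most one changes at each step. Suppose that some potential exceeds $600J$, and let $t$ be the first time this happens. Exactly one agent $k$ then has $\Phi_{k,t}>600J$. By Lemmas~\ref{lem:tensor} and~\ref{lem:tail}, for each fixed pair $(k,t)$,
\[
\Pp\big[\Phi_{k,t}>600J\text{ and }\Phi_{j,t}\le600J\text{ for all }j\ne k\big]\le5e^{-J/2}.
\]
So all potentials stay at most $600J$, except with $\Pp$-probability $5KBe^{-J/2}$. Applying Lemma~\ref{lem:tensor} to $\cA$ at time $B$ completes the proof.
\end{proof}

\begin{remark}
The bound on $F_2^2$ is of order $J^2$. This is the gain from aiming: an agent who knows $J$ nats about its direction can reveal about $BJ/n$ nats along it. The bound on $F_1$ shows that this gain is spread thinly over many samples. Flatness raises each thin contribution to the power $r$, which makes their sum small.
\end{remark}

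\section{Application: Distributed Robust Mean Estimation $(\mathsf{DRME})$}\label{sec:app}

\subsection{Problem Formulation}

Let $K$ divide $d$, and let $0<\eps\le\eps_0$, where $\eps_0\le10^{-5}$ is a small universal constant. Draw $m$ independent samples from $\cN(\mu,\bI_d)$, with $\mu\in\R^d$ unknown. An adversary inspects them and replaces at most $\eps m$ of them. The adversary may be randomized, but does not see the protocol's seed. Agent $k$ receives the $k$-th block of $d/K$ coordinates of every resulting sample.

The agents run a randomized $B$-bit protocol. Each then outputs its block of the estimate $\widehat\mu$, using the transcript, the seed and its own data. The minimax error $\cM(\eps,m,d,K,B)$ is the infimum of all $\Delta$ for which some protocol guarantees
\[
\Pr[\|\widehat\mu-\mu\|\le\Delta]\ge2/3\qquad\text{for every $\mu$ and every adversary.}
\]
We write $\cM^{\mathsf{ni}}$ for the same quantity over non-interactive protocols. Lower bounds in this model also apply when a server must compute $\widehat\mu$ from the transcript.

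\subsection{Minimax Lower Bound}

\begin{thm}\label{thm:lower}
For every $\beta\in(0,1)$ there is $d_0(\beta)$ with the following property. If $d\ge d_0(\beta)$, $\log(3m/\eps)\le d^{\beta/8}$ and $B\le d^{2-\beta}$, then
\[
\cM(\eps,m,d,K,B)\ \ge\ c\,\beta^2\,\eps\sqrt{K\wedge\log(1/\eps)} .
\]
\end{thm}

The proof needs only i.i.d.\ samples from a distribution within total variation distance $\eps$ of $\cN(\mu,\bI_d)$.

\begin{remark}[Streaming]
Fix $\eps$, let $m$ be polynomial in $d$, and let $K=\lceil\log(1/\eps)\rceil$ divide $d$. Consider an algorithm that reads the data feature by feature, in $p$ passes with $s$ bits of memory, and outputs a function of its final state. The agents can simulate it with $Kps$ bits. So for large $d$, its error is $\Omega(\beta^2\eps\sqrt{\log(1/\eps)})$ whenever $ps\le d^{2-\beta}$, whatever its running time.
\end{remark}

\subsection{Achievability of the Minimax Lower Bound}

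\begin{thm}\label{thm:upper}
Let $m\ge Cd/\eps^2$.
\begin{enumerate}
\item[(a)] With $B=0$, we have $\cM\le C\eps\sqrt K$.
\item[(b)] With $B\ge CKd\,\eps^{-2}\log^6(d/\eps)$, we have $\cM\le C\eps\sqrt{\log(1/\eps)}$.
\item[(c)] With $B\ge Cd^2\eps^{-2}\log(d/\eps)$, we have $\cM\le\cM^{\mathsf{ni}}\le C\eps$.
\end{enumerate}
\end{thm}

Error $\Omega(\eps)$ is unavoidable even for centralized data \cite{DK}. The two theorems therefore determine the minimax error on both sides of the quadratic budget.

\begin{cor}\label{cor:main}
Fix $K$, $\eps$ and $\beta\in(0,1/2)$. For all large $d$ and all $m$ with $Cd/\eps^2\le m\le\exp(d^{\beta/9})$,
\[
\cM(\eps,m,d,K,B)=
\begin{cases}
\Theta\big(\eps\sqrt{K\wedge\log(1/\eps)}\big)&\text{if }d^{1+\beta}\le B\le d^{2-\beta},\\[2pt]
\Theta(\eps)&\text{if }B\ge d^{2+\beta}.
\end{cases}
\]
The implied constants depend only on $\beta$.
\end{cor}

\section{Proof of the Lower Bound}\label{sec:lower}

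\subsection{Construction of a Flat Approximation to a Mean Shift}

Matching moments, as in \cite{DKS}, is not enough for Theorem~\ref{thm:dpi}. We must match entire marginal distributions. To first order, shifting every coordinate by $\delta$ multiplies $\gamma_K$ by $1+\delta S$, where $S(x)=\sum_kx_k$. Although $\|S\|_1$ is of order $\sqrt K$, we can make $S$ flat at a cost independent of $K$.

\begin{lem}\label{lem:construct}
For all $K,r\ge1$ there is an $r$-flat function $\psi$ on $\R^K$ with
\[
\|\psi-S\|_1\le3r^2,\qquad\|\psi\|_\infty\le9r^2\,30^K .
\]
\end{lem}

\begin{proof}
Markov's polynomial inequality \cite{BE} gives $|p'(0)|\le2r^2\max_{[0,1]}|p|$ for polynomials $p$ of degree at most $r$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[0,1]$, of total absolute mass at most $2r^2$, such that $\int p\,d\lambda=p'(0)$ for all these polynomials.

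Let $q_\pm(y)=\sqrt{2\pi}\max\{\pm y,0\}$. Both are probability densities with respect to $\gamma_1$, and $\|q_\pm\|_2^2=\pi$. Define
\[
U_\pm(x)=\int\prod_{k=1}^K\big(1-t+tq_\pm(x_k)\big)\,\lambda(dt),\qquad u=\frac{U_+-U_-}{\sqrt{2\pi}} .
\]
Each product under the integral is a probability density with $L^2$ norm at most $\pi^{K/2}$. Thus $\|u\|_1\le2r^2$ and $\|u\|_2\le2r^2\pi^{K/2}$.

Conditioning on $x_T$ removes the factors with $k\notin T$. If $|T|\le r$, what remains is a polynomial in $t$ of degree at most $r$. Hence
\[
\E[U_\pm\mid x_T]=\sum_{k\in T}(q_\pm(x_k)-1),\qquad \E[u\mid x_T]=\sum_{k\in T}x_k .
\]
So $\psi_0=S-u$ is $r$-flat, and $\|\psi_0\|_2\le\sqrt K+2r^2\pi^{K/2}\le3r^2\pi^{K/2}$.

To make it bounded, put $H=9r^2(3\pi)^K$ and $\psi=\mathsf P(\psi_0\mathbf 1\{|\psi_0|\le H\})$. By \eqref{eq:proj}, $\|\psi\|_\infty\le3^KH\le9r^230^K$. Since $\mathsf P\psi_0=\psi_0$, we also have
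\[
\|\psi-\psi_0\|_1\le3^K\|\psi_0\|_2^2/H\le r^2 .
\]
Adding $\|u\|_1\le 2r^2$ gives the first bound.
\end{proof}

\subsection{The Corrupted Distributions}

Set
\[
r=\lceil4/\beta\rceil,\qquad K_0=K\wedge\lceil\tfrac16\log(1/\eps)\rceil,\qquad\delta=10^{-7}\eps/r^2 .
\]
Let $g=\delta\psi$, where $\psi$ is the function of Lemma~\ref{lem:construct} on $\R^{K_0}$. Since $\log180<6$, we have $180^{K_0}\le180/\eps$. Therefore
\[
6^{K_0}\|g\|_\infty\le9\cdot10^{-7}\cdot180<1/2400,
\]
so $g$ satisfies the hypothesis of Theorem~\ref{thm:dpi} for $K_0$ agents.

The density of $\cN(\delta\mathbf 1,\bI)$ with respect to $\gamma_{K_0}$ is $f=\exp(\delta S-K_0\delta^2/2)$. A Gaussian computation and the bound $K_0\delta\le1$ give
\[
\|f-1-\delta S\|_2^2=e^{K_0\delta^2}-1-K_0\delta^2\le(K_0\delta^2)^2\le\delta^2 .
\]
It follows that
\[
\TV\big((1+g)\gamma_{K_0},\,\cN(\delta\mathbf 1,\bI)\big)\le\tfrac12(3r^2\delta+\delta)\le\eps/100 .
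\]
The channel $x\mapsto(x+N)/\sqrt2$ is reversible for $\gamma_{K_0}$. It therefore maps $(1+g)\gamma_{K_0}$ to $h\gamma_{K_0}$, with $h$ as in \eqref{eq:h}. With $\rho=\delta/\sqrt2$, data processing gives
\begin{equation}\label{eq:tv}
\TV\big(h\gamma_{K_0},\,\cN(\rho\mathbf 1,\bI)\big)\le\eps/100 .
\end{equation}

Merge the agents into $K_0$ groups of $\lfloor K/K_0\rfloor$ agents. Each group holds $n\ge d/(2K_0)$ features. Give the groups data from the hidden-direction model with $\nu=h\gamma_{K_0}$, and give any leftover agents independent standard Gaussian data. By \eqref{eq:tv}, conditionally on $V$, each sample has a law within $\eps/100$ of
\[
\cN(\mu_V,\bI_d),\qquad \mu_V=\rho\,(V_1,\dots,V_{K_0},0).
\]
An adversary can produce these data by applying a maximal coupling to each clean sample. By Markov's inequality, this requires more than $\eps m$ replacements with probability at most $1/100$, in which case the adversary does nothing. So a protocol with guaranteed error $\Delta$ attains that error on our data with probability at least $0.6$.

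\subsection{Applying the Data Processing Inequality}

By averaging, fix the seed and the leftover data so that the success probability remains at least $0.6$. The leftover agents' bits are now determined by the transcript, so the first group can write them. We obtain a deterministic $B$-bit protocol among $K_0$ agents.

Take $J=(n/(800\log3m))^{1-2/r}$. For large $d$, the hypotheses give $K_0\le d^{\beta/8}$, and hence
\[
n\ge\frac{d^{1-\beta/8}}2,\qquad J\ge\Big(\frac{d^{1-\beta/4}}{1600}\Big)^{1-\beta/2}\ge\frac{d^{1-3\beta/4}}{1600},\qquad nJ\ge\frac{d^{2-7\beta/8}}{3200}\ge B .
\]
Thus \eqref{eq:J} holds.

Let $\widehat\mu_k$ be the output of group $k$, and let $\cA_k$ be the event $\|\widehat\mu_k-\rho V_k\|\le\rho/2$. Under $\Q$, the output is independent of $V_k$. So $\Q[\cA_k]\le e^{-3n/16}$ by \eqref{eq:cap}. Theorem~\ref{thm:dpi} and $J\le n/800$ give
\[
\Pp\Big[\bigcup_k\cA_k\Big]\le K_0\,e^{J/2-3n/16}+5K_0^2B\,e^{-J/2}<0.1
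\]
for $d\ge d_0(\beta)$. Outside this union, $\|\widehat\mu-\mu_V\|>\rho\sqrt{K_0}/2$. Since $r\le5/\beta$, we conclude that
\[
\Delta\ge\frac{\rho\sqrt{K_0}}2\ge c\,\beta^2\eps\sqrt{K\wedge\log(1/\eps)} .
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Achievable Schemes: Proof of Theorem \ref{thm:upper}}\label{sec:scheme}

\paragraph{Subsampling and quantization.}
The agents use the seed to select $\lceil Cd/\eps^2\rceil$ samples at random. From now on $m$ denotes this number. By Hoeffding's inequality, with probability at least $0.99$ the set $\cG$ of uncorrupted indices has $|\cG|\ge(1-2\eps)m$.

Each agent subtracts from each feature its sample median, clips to $[-m,m]$, and rounds to a multiple of $1/m$. It adds the medians back to its final output. Call the processed samples $z_1,\dots,z_m$, and translate $\mu$ by the same medians. With probability at least $0.99$, all clean entries lie within $m/2$ of their means. In that case no uncorrupted entry is clipped. Rounding moves each sample by at most $\sqrt d/m\le\eps$.

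\paragraph{Directional medians: parts (a) and (c).}
By the Vapnik--Chervonenkis inequality, with probability at least $0.99$ the clean empirical measure is within $\eps$ of the true measure on every halfspace. The median of the numbers $\langle u,z_i\rangle$ is then within $O(\eps)$ of $\langle u,\mu\rangle$ for every unit vector $u$. So a point $y$ that minimizes
\[
\sup_{\|u\|=1}\big|\langle u,y\rangle-\operatorname{median}_i\langle u,z_i\rangle\big|
\]
is within $O(\eps)$ of $\mu$. For (c), the agents post all the $z_i$, using $O(md\log m)$ bits, and compute this point. For (a), each agent applies the estimator to its own block. The same event covers all the blocks.

\paragraph{The distributed filter: part (b).}
We use the filter of \cite{DKKLMS}, with scores that test many directions at once as in \cite{DHL}. The matrix-power potential in the analysis comes from \cite{DKKLT,DKPP}. Our addition is the implementation on split features.

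Let $\kappa=C\eps\log(1/\eps)$, rounded up to a multiple of $1/m$, and let $p=\lceil\log_22d\rceil$. For $\cS\subseteq[m]$, let $\mu_\cS$ be the mean of the $z_i$ with $i\in\cS$, and define
\[
\bC_\cS=\frac1m\sum_{i\in\cS}(z_i-\mu_\cS)(z_i-\mu_\cS)^\top,\qquad\bM_\cS=\bC_\cS-(1-2\kappa)\bI ,
\]
\[
\lambda=(\tr\bM_\cS^{2p})^{1/(2p)},\qquad \tau_i=\frac{\|\bM_\cS^p(z_i-\mu_\cS)\|^2}{\tr\bM_\cS^{2p}} .
\]
The agents keep a public set $\cS$, initially $[m]$. They repeat the following steps at most $C\log^2m$ times.
\begin{enumerate}
\item Compute an estimate $\widehat\lambda$ within a factor $2$ of $\lambda$. If $\widehat\lambda\le2\cdot10^4\kappa$, output $\mu_\cS$ and stop.
\item Compute estimates $\widehat\tau_i$ within a factor $2$ of the scores $\tau_i$.
\item Keep these estimates fixed. While the $\lceil2\eps m\rceil$ largest $\widehat\tau_i$ in $\cS$ sum to more than $m\widehat\lambda/100$, delete one of those indices, chosen with probability proportional to $\widehat\tau_i$.
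\end{enumerate}

\paragraph{Communication cost.}
Step 3 uses only the seed. For Steps 1 and 2, draw a fresh sign matrix $\bR\in\{\pm1\}^{q\times d}$ with $q=O(\log m)$. With probability at least $1-1/m$, the map $\bR/\sqrt q$ preserves, within a factor $1\pm0.1$, the squared norms of the vectors $\bM_\cS^p(z_i-\mu_\cS)$ and of the columns of $\bM_\cS^p$ \cite{Achlioptas}. So it suffices to compute $\bM_\cS^p\bR^\top$, its squared Frobenius norm, and its inner products with the centered samples.

Suppose that each agent holds its block of a vector $y$. Every agent posts its share of $\langle z_i-\mu_\cS,y\rangle$ for each $i\in\cS$. Each agent can then compute its block of $\bM_\cS y$. One iteration therefore posts $O(Kmpq)$ numbers. These are rationals of magnitude $m^{O(p)}$ with a known denominator of size $m^{O(p)}$, so each is sent exactly in $O(\log^2m)$ bits. The total is $O(Km\log^6m)$ bits. Appendix~\ref{app:filter} proves the error bound.

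\section{Non-Interactive Robust Mean Estimation}\label{sec:ni}

\subsection{Minimax Lower Bound}

Without interaction, it is enough to match the marginal of each single agent, and \eqref{eq:csdpi} applies directly.

\begin{thm}\label{thm:ni}
Let $n=d/K\ge80$ and $B\le n^2/80$. For every $m$,
\[
\cM^{\mathsf{ni}}(\eps,m,d,K,B)\ge c\,\eps\sqrt{K/\log2K}.
\]
\end{thm}

\begin{proof}
Let $\rho=\eps/(300\sqrt{\log2K})$. Draw $x\sim\cN(\rho\mathbf 1,\bI_K)$ and keep it with probability $1\wedge\min_ke^{-\rho x_k+\rho^2/2}$. The rejection probability is at most $\rho\,\E\max_k|x_k|\le\eps/100$. Each marginal of the kept part is dominated by $\gamma_1$. After a rejection, draw the coordinates independently from the normalized deficits of these marginals. The resulting law $\nu$ has standard Gaussian marginals and is within $\eps/100$ of $\cN(\rho\mathbf 1,\bI_K)$.

Use the hidden-direction model with this $\nu$. As in Section~\ref{sec:lower}, a scheme with error $\Delta$ gives deterministic messages $M_1,\dots,M_K$ from which the agents estimate $\rho V$ to within $\Delta$ with probability at least $0.6$. Write $x_j=\bX_jV_j$, and let the subscript $-k$ omit agent $k$. Then
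\begin{align*}
I(V_k;\bX_k,M_{-k})&\le I(V_k,\bX_k;M_{-k}\mid V_{-k})\\
&\le I(x_{-k};M_{-k}\mid V_{-k})
\le\sum_{j\ne k}I(x_j;M_j\mid V_j)\le\frac{B\log2}n .
\end{align*}
The first step uses the independence of $V_k$, $\bX_k$ and $V_{-k}$. The next two hold because, given $V$ and all the $x_j$, the inputs are independent and the law of $\bX_j$ depends only on $(x_j,V_j)$. The last step is \eqref{eq:csdpi}.

By data processing for relative entropy and \eqref{eq:cap},
\[
\Pr[\|\widehat\mu_k-\rho V_k\|\le\rho/2]\le\frac{(B/n+1)\log2}{3n/16}\le0.1 .
\]
By Markov's inequality, with probability at least $0.8$ at least half of the blocks have error above $\rho/2$. Hence $\Delta\ge\rho\sqrt{K/8}$.
\end{proof}

\subsection{When Interaction Helps}

Consider the regime of Corollary~\ref{cor:main} with $d^{1+\beta}\le B\le d^{2-\beta}$. If $K\le\log(1/\eps)$, then no protocol improves on silence by more than a constant factor. If $K/\log K$ is much larger than $\log(1/\eps)$, then interaction is necessary for the optimal error. Non-interactive schemes stay within a factor $O(\sqrt{\log K})$ of $\eps\sqrt K$, while the error of the filter does not depend on $K$.

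\section{Conclusion}\label{sec:end}

We determined the minimax error of robust Gaussian mean estimation from split features for budgets between $d^{1+\beta}$ and $d^{2-\beta}$ bits. With at least $\log(1/\eps)$ agents, this error has the same order as the conjectured limit of efficient computation, and the lower bound is unconditional.

Three questions remain open. The first is whether the factor $\beta^2$ can be replaced by a universal constant for all budgets $o(d^2)$. The second is the sharp dependence of the number of bits on $\eps$ and $K$. The third is whether Theorem~\ref{thm:dpi} holds without its smallness condition, which would allow hard instances with heavy tails.

\appendix
\section{Proof Completion for Theorem \ref{thm:upper}(b)}\label{app:filter}

\paragraph{Stability.}
We use the following property of Gaussian samples \cite[Chapters 2 and 3]{DK}. Let $\alpha$ be small and $m\ge Cd/\alpha^2$. With probability at least $0.99$, every subset containing a $1-\alpha$ fraction of the samples has mean within $O(\alpha\sqrt{\log(1/\alpha)})$ of $\mu$. Its second moment about $\mu$ is within $O(\alpha\log(1/\alpha))$ of $\bI$ in operator norm.

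Take $\alpha=500\eps$. Rounding changes both quantities by $O(\eps)$. So, for a large enough constant in $\kappa$, every $I\subseteq\cG$ with $|I|\ge(1-500\eps)m$ satisfies
\begin{equation}\label{eq:stable}
\Big\|\frac1m\sum_{i\in I}(z_i-\mu)\Big\|\le\sqrt{\eps\kappa},\qquad
\Big\|\frac1m\sum_{i\in I}(z_i-\mu)(z_i-\mu)^\top-\bI\Big\|_\op\le\kappa .
\end{equation}
Call $\cS$ \emph{admissible} if $|\cS\cap\cG|\ge(1-500\eps)m$.

\paragraph{Error of an admissible set.}
Let $a=|\cS\cap\cG|/m\ge1/2$ and $b=|\cS\setminus\cG|/m\le2\eps$. Let $y=\mu_{\cS\setminus\cG}-\mu_{\cS\cap\cG}$, with $y=0$ if $b=0$. By \eqref{eq:stable}, $\bC_{\cS\cap\cG}\succeq(1-2\kappa)\bI$. Splitting the variance between the two groups gives
\[
\bM_\cS\succeq\frac{ab}{a+b}\,yy^\top\succeq0 .
\]
Now $\mu_\cS-\mu_{\cS\cap\cG}=by/(a+b)$ and $\|\bM_\cS\|_\op\le\lambda$. Hence $\|\mu_\cS-\mu_{\cS\cap\cG}\|^2\le8\eps\lambda$. Also $\|\mu_{\cS\cap\cG}-\mu\|^2\le4\eps\kappa$ by \eqref{eq:stable}. Therefore
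\begin{equation}\label{eq:cert}
\|\mu_\cS-\mu\|^2\le16\eps(\kappa+\lambda).
\end{equation}
If the filter stops at an admissible set with an accurate $\widehat\lambda$, its error is $O(\sqrt{\eps\kappa})=O(\eps\sqrt{\log(1/\eps)})$.

\paragraph{Scores of uncorrupted samples.}
Call an iteration \emph{regular} if it starts from an admissible set, has accurate estimates, and does not stop. In such an iteration $\lambda\ge10^4\kappa$. By \eqref{eq:cert} and $\eps\le10^{-5}$,
\[
\zeta:=4\kappa+2\|\mu_\cS-\mu\|^2\le\lambda/1000 .
\]
The matrix $\bU=\bM_\cS^{2p}/\lambda^{2p}$ is positive semidefinite with unit trace, and $\tau_i=(z_i-\mu_\cS)^\top\bU(z_i-\mu_\cS)$. Expand around $\mu$ and apply \eqref{eq:stable} to $\cS\cap\cG$. This gives
\begin{equation}\label{eq:allgood}
\frac1m\sum_{i\in\cS\cap\cG}\tau_i\le1+2\kappa+2\|\mu_\cS-\mu\|^2=1-2\kappa+\zeta .
\end{equation}
Next let $I\subseteq\cS\cap\cG$ have at most $\lceil2\eps m\rceil$ elements. Applying \eqref{eq:stable} to $\cG$ and to $\cG\setminus I$ gives $\frac1m\sum_{i\in I}(z_i-\mu)(z_i-\mu)^\top\preceq2\kappa\bI$. Thus $\sum_{i\in I}\tau_i\le m\zeta$, and so
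\[
\sum_{i\in I}\widehat\tau_i\le2m\zeta\le m\widehat\lambda/250 .
\]

The threshold in Step 3 is $m\widehat\lambda/100$. Each deletion in a regular iteration therefore removes a corrupted sample with conditional probability at least $1/2$. There are at most $2\eps m$ corrupted samples, so the expected number of deletions in regular iterations is at most $4\eps m$. With probability at least $0.99$, this number is at most $400\eps m$. With probability at least $0.99$, all the estimates are accurate. On these two events, induction shows that $\cS$ is always admissible.

\paragraph{Termination.}
Suppose that a regular iteration turns $\cS$ into an admissible set $\cS'$. When Step 3 ends, the remaining corrupted samples have total score at most $2m\widehat\lambda/100\le m\lambda/25$. Moreover,
\[
\bC_{\cS'}\preceq\frac1m\sum_{i\in\cS'}(z_i-\mu_\cS)(z_i-\mu_\cS)^\top\preceq\bC_\cS .
\]
With \eqref{eq:allgood}, this gives $0\preceq\bM_{\cS'}\preceq\bM_\cS$ and $\tr(\bU\bM_{\cS'})\le\zeta+\lambda/25\le\lambda/4$. Consequently,
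\[
\tr\bM_{\cS'}^{2p+1}\le\tr(\bM_\cS^{2p}\bM_{\cS'})\le\frac{\lambda^{2p+1}}4\le\frac12\tr\bM_\cS^{2p+1}.
\]
The first step is Jensen's inequality in an eigenbasis of $\bM_{\cS'}$. The last is the power mean inequality, using $d^{1/(2p)}\le2$.

The quantity $\tr\bM_\cS^{2p+1}$ is initially $m^{O(p)}$. It is at least $\kappa^{2p+1}\ge m^{-2p-1}$ at the start of every regular iteration. So the filter stops within $O(p\log m)=O(\log^2m)$ iterations. The failure probabilities, including those of the preprocessing, sum to less than $1/3$. This proves part (b).\qed

\end{document}
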